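# Query by Committee with an Arbitrary Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query by Committee (QBC) requests a label when two hypotheses drawn from the posterior disagree. Its classical analysis assumes that labels are noiseless and that each query has a large expected information gain. The second assumption holds for special priors and fails in general, even for halfspaces in the plane.

We determine the label complexity of QBC without it. For halfspaces under any centered log-concave distribution and any fixed positive noise rate, QBC is optimal for *every* prior, up to constant factors in the number of labels and in the error. This holds even against learners that may ask arbitrary yes/no questions. Without noise, it holds up to an additive $O(\log(1/\epsilon))$. For general classes we introduce the overlap constant, and prove that on a VC class noiseless QBC needs polylogarithmically many labels for all priors exactly when this constant is polylogarithmic. The proofs treat each label as the reply of a weak comparison oracle.

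## 1 Introduction

When unlabeled data are cheap and labels are costly, a learner should choose which points to label. One of the oldest rules for this choice is Query by Committee (Seung et al., 1992). For each point in a stream, it draws two hypotheses from the posterior and requests the label if they disagree.

Freund et al. (1997) proved that the error of QBC falls exponentially with the number of labels, provided that the labels are noiseless and the expected information gain of a query is always bounded below. They verified the latter condition for halfspaces when both the prior and the data are nearly uniform. Informative priors need not satisfy it.

**Example 1.** A mail service learns a spam filter for each new user, with a prior fitted to earlier users. A fraction $1-\beta$ of users want one default filter. The first label then carries only $O(\beta\log(1/\beta))$ nats, whichever message is chosen, and the classical bound blows up as $\beta\to0$. Yet the unusual users cannot be ignored if the desired error is much smaller than $\beta$.

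This leaves a basic problem open. *How many labels does QBC need for an arbitrary prior, with or without noise, and how far is that from the best possible?*

Our approach comes from work on searching a database with a weak oracle (Kazemi et al., 2018). Such an oracle is guaranteed to say which of two objects is closer to a hidden target only when the two distances differ substantially. Kazemi et al. observed that this is enough if the two objects are *far apart*: every possible reply eliminates a neighborhood of one of them.

We show that QBC makes such comparisons implicitly. Up to a factor of two in density, its query is a duel between the majority vote and a challenger drawn with a bias toward distant hypotheses. If the majority vote loses, half of the posterior is contradicted. If the challenger loses, so do its neighbors. They may have negligible mass, but they account for a substantial share of the error.

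**Contributions.** Let $\eta<1/2$ be the noise rate and $\gamma=1-2\eta$. Let $\mathrm{QBC}(\epsilon)$ be the expected number of labels that QBC needs to reach expected error $\epsilon$. Let $\mathrm{OPT}(\epsilon)$ be the same quantity for the best learner that asks arbitrary yes/no questions. Throughout, $C$ and $c_0$ denote positive absolute constants.

- For homogeneous halfspaces in any dimension, any centered log-concave distribution and any prior, we prove (Corollary 1)
$$\mathrm{QBC}(\epsilon)\le C\,\mathrm{OPT}(c_0\epsilon)+C\gamma^{-2}\log\tfrac1\epsilon .$$
If $\eta>0$, then also $\mathrm{QBC}(\epsilon)\le C\log(1/\eta)\,\mathrm{OPT}(c_0\epsilon)$.
- For every class, we bound the number of labels in terms of the rate-distortion function of the prior and an *overlap constant* that does not depend on the prior (Theorem 3). The star number, the doubling constant and the disagreement coefficient each control this constant (Theorem 5).
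- We show that the overlap constant is necessary (Theorem 6). This characterizes when noiseless QBC has polylogarithmic label complexity for all priors.
- For a fixed target of positive prior mass, we give a bound that needs no Bayesian assumption and tolerates Massart noise (Theorem 2).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the results and their proofs, and Section 5 lists what remains open.

## 2 Related Work

After Freund et al. (1997), Fine et al. (2002) and Gilad-Bachrach et al. (2005) studied how to implement QBC for halfspaces. Gilad-Bachrach (2006) extended the information-gain argument under concavity assumptions on the prior. Dasgupta and Tosh (2018) proved that a noise-tolerant version is consistent on finite classes, with rates expressed through a shrinkage coefficient of the posterior. We know of no earlier near-optimal bound for QBC that holds for all priors. Theorem 3 retains one step of Freund et al., namely comparing the information that the queries gather with the information available in the stream.

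The closest technique is that of Tosh and Dasgupta (2017), who build on the splitting index of Dasgupta (2005). They argue that shrinking prior mass, as QBC does, is the wrong objective. They design a different algorithm that explicitly reduces squared mass times average diameter, and Tosh and Hsu (2020) extend it to noise. Our potential is a smoothed variant of theirs, and is also related to the edge-cutting objective of Golovin et al. (2010). What is new is that QBC already reduces this potential. For halfspaces we also avoid the factor $\log(1/\epsilon)$ lost in their passage from splitting to average splitting. Likelihood-ratio supermartingales are a standard tool in noisy search (Nowak, 2011).

For log-concave data, margin-based algorithms learn halfspaces in $\mathbb R^p$ with about $p\log(1/\epsilon)$ labels (Balcan and Long, 2013), and nearly optimal bounds are known under Massart noise (Zhang and Li, 2021). These algorithms are efficient and work for every target, but they do not adapt to a prior. Learning from arbitrary binary questions was related to metric entropy by Kulkarni et al. (1993) and to lossy coding by Yang et al. (2010). We use that model as our benchmark.

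## 3 Definitions and Preliminaries

Let $D$ be a distribution on a space $\mathcal X$. A *classifier* is any measurable map $\mathcal X\to\{\pm1\}$. Put
$$\Delta(f,g)=\{x:f(x)\ne g(x)\},\qquad d(f,g)=D(\Delta(f,g)).$$
Let $\mathcal H$ be a class of classifiers, with $(h,x)\mapsto h(x)$ measurable, and let $\mu$ be a prior on $\mathcal H$. All spaces are standard Borel and logarithms are natural.

Unless stated otherwise, the target $t$ is drawn from $\mu$, and a requested label equals $t(x)$ flipped independently with probability $\eta\in[0,1/2)$. Write $\ell(y|y')=1-\eta$ if $y=y'$, and $\ell(y|y')=\eta$ otherwise.

> **Algorithm 1 (QBC).** Set $\mu_0=\mu$. For $i=1,\dots,n$:
> 1. Receive $x_i\sim D$ and draw $h,h'$ independently from $\mu_{i-1}$.
> 2. If $h(x_i)=h'(x_i)$, set $\mu_i=\mu_{i-1}$.
> 3. Otherwise request $y_i$ and set $\mu_i(dg)\propto\ell(y_i|g(x_i))\,\mu_{i-1}(dg)$.
>
> Output $\hat h\sim\mu_n$.

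Let $N_n$ be the number of labels requested and let $\mathrm{err}_n=\mathbb E\,d(\hat h,t)$. Define
$$\mathrm{QBC}(\epsilon)=\inf\{\mathbb EN_n: n\ge0,\ \mathrm{err}_n\le\epsilon\}.$$

**Majority vote and radius.** For a distribution $P$ on $\mathcal H$, let $c_P$ be its pointwise majority vote, which need not lie in $\mathcal H$. Put
$$q(x)=P\{h:h(x)\ne c_P(x)\}\le\tfrac12,\qquad u(x)=2q(x)(1-q(x)).$$
The *radius* and the *average diameter* of $P$ are
$$\rho(P)=\int q\,dD=\min_c\mathbb E_{h\sim P}\,d(c,h),\qquad \Phi(P)=\int u\,dD=\mathbb E_{h,h'\sim P}\,d(h,h'),$$
where the minimum is over all classifiers. We have
$$q\le u\le2q,\qquad \rho\le\Phi\le2\rho. \tag{1}$$
When the posterior is $P$, QBC queries the next point with probability $\Phi(P)$. Given that it does, the point has density $u/\Phi(P)$ with respect to $D$.

**Rate-distortion function.** Let $R(r)$ be the infimum of the mutual information $I(t;\tilde t)$ over random classifiers $\tilde t$ with $\mathbb E\,d(t,\tilde t)\le r$. It is at most the entropy of $\mu$, and at most the logarithm of the size of any $r$-cover of $\mathcal H$.

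**Labels as weak comparisons.** A *duel* between classifiers $c$ and $g$ draws $x$ from $D$ conditioned on $\Delta(c,g)$. The winner is the one that agrees with $t(x)$. Thus $c$ wins with probability
$$\frac12+\frac{d(g,t)-d(c,t)}{2\,d(c,g)}.$$
If $c$ is closer to $t$ by a factor $\alpha$, it loses with probability at most $1/(1+\alpha)$. If the two are equally close, the result is a coin toss. A duel is therefore a randomized weak oracle. The next definition measures how many other hypotheses lose together with $g$.

**Definition 1 (overlap constant).** Given a classifier $c$, write $\Delta_h=\Delta(c,h)$, $r_h=d(c,h)$ and $\mathrm{ov}(f,g)=D(\Delta_f\cap\Delta_g)$. For $\epsilon\in[0,1)$, define
$$\Omega(c,\nu)=\mathbb E_{f,g\sim\nu}\frac{\mathrm{ov}(f,g)}{r_g},\qquad K(\epsilon)=\sup_{c,\nu}\frac1{\Omega(c,\nu)}.$$
Here $f,g$ are independent, $c$ ranges over all classifiers, and $\nu$ ranges over distributions on $\{h\in\mathcal H:r_h>\epsilon\}$.

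The function $K$ depends only on $\mathcal H$ and $D$. It is nonincreasing, and $1\le K(\epsilon)\le1/\epsilon$. For the upper bound, let $a(x)=\nu\{h:x\in\Delta_h\}$ and $a'(x)=\mathbb E_{g\sim\nu}[\mathbf 1\{x\in\Delta_g\}/r_g]$. Then $a\ge\epsilon a'$ and $\int a'\,dD=1$, so $\Omega=\int aa'\,dD\ge\epsilon\int a'^2\,dD\ge\epsilon$.

Our upper bounds use the quantity
$$\Lambda(K)=\frac{256K}{\gamma}+\frac{4096\,\eta K^2}{\gamma^2}.$$
It equals $256K$ without noise. Since $\gamma+2\eta=1$, we always have
$$256\le\gamma^2\Lambda(K)\le2^{11}K^2. \tag{2}$$

## 4 Main Results

We first show what every learner must pay. We then bound the cost of QBC in terms of $K$, and finally estimate $K$.

### 4.1 A Benchmark for All Learners

Consider a possibly randomized learner that knows $\mu$, $D$ and $\eta$. It adaptively asks questions of the form "is $t\in A$?", and each answer is flipped independently with probability $\eta$. It stops when it likes and outputs any classifier. Let $\mathrm{OPT}(\epsilon)$ be the infimum of the expected number of questions over such learners with expected error at most $\epsilon$. Label requests are questions of this form, so $\mathrm{OPT}(\epsilon)\le\mathrm{QBC}(\epsilon)$.

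The first bound below is the usual coding converse. The second follows the style of Burnashev (1976).

**Theorem 1.** *For every class and prior, $\mathrm{OPT}(\epsilon)\ge R(\epsilon)/\gamma^2$. If $\eta>0$ and $\rho(\mu)>0$, then also*
$$\mathrm{OPT}(\epsilon)\ge\frac{\log(\rho(\mu)/(2\epsilon))}{12\gamma^2\log(1/\eta)}.$$

*Proof.* Let $N$ be the number of questions, and assume $\mathbb EN<\infty$. The divergence between Bernoulli laws satisfies
$$\mathrm{kl}(z\|z')\le\frac{(z-z')^2}{z'(1-z')}. \tag{3}$$
Given the past and the learner's randomness, an answer carries at most $\mathrm{kl}(\eta\|1/2)\le\gamma^2$ nats about $t$. The chain rule and data processing give $R(\epsilon)\le\gamma^2\,\mathbb EN$.

For the second bound, consider one question. Let $m$ be the predictive law of its answer $y$, and let $m_x^\pm$ be that law conditioned on $t(x)=\pm1$. By Bayes' rule, the average diameters before and after the answer satisfy
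$$\frac{\Phi'}{\Phi}=\int\frac{u(x)}{\Phi}\cdot\frac{m_x^+(y)\,m_x^-(y)}{m(y)^2}\,dD(x).$$
All three laws are Bernoulli with parameter in $[\eta,1-\eta]$. Jensen's inequality therefore gives
$$\mathbb E\log\frac{\Phi'}\Phi\ge-2\,\mathrm{kl}(\eta\|1-\eta)=-2\gamma\log\frac{1-\eta}\eta\ge-12\gamma^2\log\frac1\eta .$$
For the last step, use $\log\frac{1-\eta}{\eta}\le\gamma/\eta\le4\gamma$ if $\eta\ge1/4$, and $\gamma>1/2$ otherwise.

The increments of $\log\Phi$ are bounded, so optional stopping yields
$$\mathbb E\log\Phi_N\ge\log\rho(\mu)-12\gamma^2\log(1/\eta)\,\mathbb EN.$$
The posterior expected error of any output is at least the radius of the posterior. Hence $\mathbb E\Phi_N\le2\epsilon$ by (1), and $\mathbb E\log\Phi_N\le\log(2\epsilon)$. ∎

### 4.2 A Fixed Target

In this subsection $t$ is fixed. Each label may be flipped with any probability up to $\eta$, depending on the point and on the past. The stream is unlimited, and $P_k$ denotes the posterior after $k$ *labels*. If $\rho(P_k)=0$, no further label is requested and we set $P_{k+1}=P_k$.

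**Theorem 2.** *Suppose that $\mu(t)>0$. Let $\epsilon,\delta\in(0,1)$ and $\sigma=\mu(t)^2\epsilon\delta^4/16$. For every*
$$k\ge\tfrac14\,\Lambda(K(\sigma/2))\,\log(1/\sigma),$$
*with probability at least $1-\delta$ we have $\mathbb E_{h\sim P_k}d(h,t)\le\epsilon$.*

*Proof.* There are three steps. (a) The hypotheses that oppose the majority at a query carry a large share of the radius. (b) A potential therefore contracts, whichever side is right. (c) A small potential forces a small error.

**(a)** Let $P$ have radius $\rho>0$, and put $c=c_P$. Define the *challenger distribution* and its disagreement function by
$$\nu(dh)=\frac{r_h}{\rho}P(dh),\qquad a(x)=\nu\{h:x\in\Delta_h\}.$$

**Lemma 1.** *If $x$ has density $u/\Phi(P)$, then $\mathbb E\,a(x)\ge1/(8K(\rho/2))$.*

*Proof.* For almost every $x$,
$$\frac{q(x)}{\rho}=\mathbb E_{g\sim\nu}\frac{\mathbf 1\{x\in\Delta_g\}}{r_g}.$$
This is the density of the point used in a duel between $c$ and $g\sim\nu$. By (1), $u/\Phi\ge q/(2\rho)$, so $\mathbb E\,a(x)\ge\Omega(c,\nu)/2$.

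By the definition of $\nu$, we have $\nu\{r_h\le\rho/2\}\le1/2$. Let $\nu'$ be $\nu$ conditioned on $r_h>\rho/2$. Then $\Omega(c,\nu)\ge\Omega(c,\nu')/4\ge1/(4K(\rho/2))$. ∎

**(b)** Define weights relative to the target by
$$\omega(h)=\prod_j\frac{\ell(y_j|h(x_j))}{\ell(y_j|t(x_j))},\qquad Z=\int\omega\,d\mu,$$
where the product is over the labels requested so far. The current posterior is $P=\omega\mu/Z$. For a parameter $s\ge0$, put
$$\Psi=Z^2\,(\rho(P)+s),$$
with $\Psi=0$ if $Z=0$. The next lemma does not require $\mu(t)>0$.

**Lemma 2.** *Condition on $t$ and the past, and suppose that $Z>0$ and $\rho=\rho(P)>0$. Let primes denote values after the next requested label. Then $\mathbb E(Z'/Z)^{1/2}\le1$ and $\mathbb E(\Psi'/\Psi)^{1/4}\le1$. If $\rho\ge s$, then*
$$\mathbb E(\Psi'/\Psi)^{1/4}\le1-\frac1{\Lambda(K(\rho/2))}.$$

*Proof.* Fix the query $x$ and let $W=\{h:h(x)\ne t(x)\}$. Weights outside $W$ do not change. Weights in $W$ are multiplied by a factor $L$, which is $\eta/(1-\eta)$ if the label is correct and $(1-\eta)/\eta$ otherwise. Put
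$$\beta=P(W),\qquad \alpha=\frac1{\rho+s}\int_W(r_h+s)\,dP(h).$$
Then $Z'=Z(1-\beta+\beta L)$. The new radius is a minimum over all classifiers, including the old majority vote $c$. Hence
$$Z'(\rho'+s)\le\int(r_h+s)\,\omega'(h)\,d\mu(h)=Z(\rho+s)(1-\alpha+\alpha L).$$
Multiplying these relations and applying the AM–GM inequality gives
$$(\Psi'/\Psi)^{1/4}\le\tfrac12\sqrt{1-\alpha+\alpha L}+\tfrac12\sqrt{1-\beta+\beta L}. \tag{4}$$

For $z\in[0,1]$, the mean of $\sqrt{1-z+zL}$ is largest when the flip probability equals $\eta$. Therefore
$$\begin{aligned}\mathbb E\big[\sqrt{1-z+zL}\,\big|\,x\big]&\le\sqrt{(1-\eta)(1-\eta-z\gamma)}+\sqrt{\eta(\eta+z\gamma)}\\&\le1-\tfrac12\big(\sqrt{\eta+z\gamma}-\sqrt\eta\big)^2\le1-\psi(z),\end{aligned} \tag{5}$$
where
$$\psi(z)=\frac{(z\gamma)^2}{8(\eta+z\gamma)},\qquad\psi(0)=0.$$
The first two claims follow from (4) and (5).

Now let $\rho\ge s$. If $c(x)\ne t(x)$, the majority is wrong and $\beta\ge1/2$. If $c(x)=t(x)$, then $W=\{h:x\in\Delta_h\}$, and so $\alpha\ge\rho\,a(x)/(\rho+s)\ge a(x)/2$. In both cases,
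$$\max(\alpha,\beta)\ge a(x)/2.$$
The function $\psi$ is increasing and convex. With $K=K(\rho/2)$, Jensen's inequality and Lemma 1 give
$$\mathbb E(\Psi'/\Psi)^{1/4}\le1-\tfrac12\,\psi\!\left(\tfrac1{16K}\right)=1-\tfrac1{\Lambda(K)}.\qquad∎$$

**(c)** Take $s=0$ and $\Lambda=\Lambda(K(\sigma/2))$. Let $\tau$ be the first $k$ with $\rho(P_k)\le\sigma$. By Lemma 2, both $\Psi_k^{1/4}$ and $Z_k^{1/2}$ are supermartingales with initial value at most $1$. The last claim of the lemma gives, by induction,
$$\mathbb E\big[\Psi_k^{1/4}\mathbf 1\{\tau>k\}\big]\le e^{-k/\Lambda}.$$
For $k$ as in the theorem, it follows that
$$\mathbb E\Psi_k^{1/4}\le\mathbb E\Psi_{k\wedge\tau}^{1/4}\le e^{-k/\Lambda}+\sigma^{1/4}\,\mathbb EZ_{k\wedge\tau}^{1/2}\le2\sigma^{1/4}.$$

Let $e_k=\mathbb E_{h\sim P_k}d(h,t)$. Counting only the pairs that contain $t$, we get $\rho(P_k)\ge\Phi(P_k)/2\ge P_k(t)e_k$. Moreover $P_k(t)=\mu(t)/Z_k$ and $Z_k\ge\mu(t)$, so $\Psi_k\ge\mu(t)^2e_k$. By Markov's inequality,
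$$\Pr(e_k>\epsilon)\le\frac{2\sigma^{1/4}}{(\mu(t)^2\epsilon)^{1/4}}=\delta.\qquad∎$$

When $K(0)$ is bounded, the number of labels is $O\big(\gamma^{-2}\log\frac1{\mu(t)\epsilon\delta}\big)$. Its average over $t\sim\mu$ is $O\big(\gamma^{-2}(H(\mu)+\log\frac1{\epsilon\delta})\big)$, where $H(\mu)$ is the entropy.

### 4.3 Arbitrary Priors

Theorem 2 says nothing about priors without atoms, and it does not bound the length of the stream. The next theorem addresses both points. We return to $t\sim\mu$ and noise rate exactly $\eta$.

**Theorem 3.** *Let $\epsilon\in(0,1)$ and $K=K(\epsilon/32)$, and put*
$$B=\Lambda(K)\left[R\!\left(\frac{\epsilon}{2^{26}K^4}\right)+\log\!\left(1+\frac{16\rho(\mu)}\epsilon\right)\right].$$
*For every $n\ge1$,*
$$n\cdot\mathrm{err}_n\le\mathbb EN_n\le B+\epsilon n/2.$$
*In particular, $\lceil2B/\epsilon\rceil$ unlabeled points suffice for expected error $\epsilon$, and $\mathrm{QBC}(\epsilon)\le2B+1$.*

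*Proof.* Let $F_i$ record the first $i$ points, the decisions to query, and the labels received. Given $F_{i-1}$, the next point and decision are independent of $t$. Thus $\mu_i$ is the conditional law of $t$ given $F_i$. Write $\rho_i=\rho(\mu_i)$, $\Phi_i=\Phi(\mu_i)$ and $I_n=I(t;F_n)$.

**(a) The error is at most the query rate.** We have $\mathrm{err}_n=\mathbb E\Phi_n$ and $\mathbb EN_n=\sum_{i<n}\mathbb E\Phi_i$. For each $x$, the value $u(x)$ is a concave function of the martingale $\mu_i\{h:h(x)=1\}$. So $\mathbb E\Phi_i$ is nonincreasing, which proves the first inequality.

**(b) Queries are paid for by information.** Use the potential $\Psi$ with $s=\epsilon/16$, now indexed by stream position. Almost surely $1/Z_i=\frac{d\mu_i}{d\mu}(t)$. Hence $\log Z_i$ is integrable and $-\mathbb E\log Z_n=I_n\le n\log2$.

Write $\Lambda=\Lambda(K)$. Lemma 2 and the inequality $\log z\le4(z^{1/4}-1)$ give
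$$\mathbb E\left[\log\frac{\Psi_{i+1}}{\Psi_i}\,\Big|\,F_i,t\right]\le-\frac4\Lambda\,\Phi_i\,\mathbf 1\{\rho_i\ge s\}.$$
We also have $\Phi_i\mathbf 1\{\rho_i<s\}\le2s$, $\Psi_0=\rho_0+s$ and $\Psi_n\ge sZ_n^2$. Summing over $i<n$ yields
$$\mathbb EN_n\le2sn+\frac\Lambda2I_n+\frac\Lambda4\log\left(1+\frac{\rho_0}s\right). \tag{6}$$

**(c) Little information is available.** Let $r=\epsilon/(2^{26}K^4)$. Take any $\tilde t$ with $\mathbb E\,d(t,\tilde t)\le r$, generated from $t$ independently of the run. Then
$$I_n\le I(t;\tilde t)+I(t;F_n\mid\tilde t).$$
Expand the last term by the chain rule. Only requested labels contribute.

Given $t$, $\tilde t$ and a query $x_i$, the bit $\mathbf 1\{y_i\ne\tilde t(x_i)\}$ is Bernoulli. Its parameter is $\eta$ if $t(x_i)=\tilde t(x_i)$, and $1-\eta$ otherwise. Mutual information is at most the expected divergence from any fixed reference law. We take the reference parameter $m=\eta+\xi\gamma$, where $0<\xi\le1/2$. Then $\xi\le m\le1/2$, and (3) gives
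$$\mathrm{kl}(\eta\|m)\le2\gamma^2\xi,\qquad \mathrm{kl}(1-\eta\|m)\le2\gamma^2/\xi.$$
In expectation, $t$ and $\tilde t$ differ on at most $nr$ of the $n$ stream points. Taking the infimum over $\tilde t$, we obtain
$$I_n\le R(r)+2\gamma^2\xi\,\mathbb EN_n+2\gamma^2nr/\xi. \tag{7}$$

Put $\Gamma=\gamma^2\Lambda$ and $\xi=1/(2\Gamma)$, which is admissible by (2). Substituting (7) into (6) and rearranging gives
$$\mathbb EN_n\le4sn+4\Gamma^2rn+\Lambda R(r)+\frac\Lambda2\log\left(1+\frac{\rho_0}s\right).$$
Each of the first two terms is at most $\epsilon n/4$, by the choice of $s$ and by (2). ∎

Inequality (6) replaces the classical assumption. A single query may reveal almost nothing, but the accumulated shortfall in information is only logarithmic in $1/\epsilon$.

### 4.4 Halfspaces

Let $\mathcal H$ consist of the classifiers $h_w(x)=\mathrm{sign}\langle w,x\rangle$ for unit vectors $w\in\mathbb R^p$, where $p\ge2$.

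**Theorem 4.** *If $D$ has a log-concave density and mean zero, then $K(0)\le C$.*

*Proof.* An invertible linear map preserves $\mathcal H$, so we may assume that $D$ is isotropic. We use the following standard estimate (Lovász and Vempala, 2007; see also Balcan and Long, 2013). There is an absolute constant $A$ such that the density of every marginal of $D$ on a subspace of dimension at most three is at least $1/A$ on the ball $\|z\|\le1/9$, and at most $Ae^{-\|z\|/A}$ everywhere.

Let $G$ be the standard Gaussian measure, so that $G(\Delta(h_w,h_{w'}))=\angle(w,w')/\pi$. For an absolute constant $b\ge1$, the estimate has three consequences.

1. Every event $E$ determined by the signs of at most three linear functionals satisfies $G(E)/b\le D(E)\le b\,G(E)$.
2. $D\{x:|\langle w,x\rangle|\le z\}\le bz$ for all $z>0$.
3. If $\angle(w,w')\le\varphi$ and $T>0$, then
$$D\big(\Delta(h_w,h_{w'})\cap\{|\langle w,x\rangle|>T\varphi\}\big)\le b\varphi e^{-T/b}.$$

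The first follows by integrating in polar coordinates, and the second is immediate. The third is the localization estimate of Balcan and Long. To see it, let $\bar x$ be the projection of $x$ onto a plane containing $w$ and $w'$. On the disagreement set, $|\langle w,x\rangle|\le|\langle w-w',x\rangle|\le\varphi\|\bar x\|$. So $\bar x$ has norm greater than $T$ and lies in a double wedge of total angle at most $2\varphi$. Integrating the density bound proves the claim.

Fix $c$ and $\nu$ as in Definition 1. By compactness, some $h_0=h_{w_0}$ minimizes $r_h$ over $\mathcal H$. Put $r=r_{h_0}$ and $M=16b^2$. Call $h$ *near* if $r_h\le Mr$, and *far* otherwise.

**(a) Suppose that $\nu(\text{near})\ge1/2$.** Then $r>0$. Every near $h$ has $d(h_0,h)\le2Mr$, so by consequence 1 its normal is within angle $\varphi=2\pi bMr$ of $w_0$. Choose the absolute constant $T$ so that $b\varphi e^{-T/b}\le r/2$, and put
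$$S=\Delta_{h_0}\cup\{x:|\langle w_0,x\rangle|\le T\varphi\}.$$
By consequence 2, $D(S)\le C_1r$ for an absolute constant $C_1$.

Outside $S$ we have $c=h_0$. Consequence 3 thus gives $D(\Delta_h\cap S)\ge r_h-r/2\ge r/2$ for every near $h$. Let $a(x)=\nu\{h\text{ near}:x\in\Delta_h\}$. Then $\int_Sa\,dD\ge r/4$, and by Cauchy–Schwarz,
$$\Omega(c,\nu)\ge\frac1{Mr}\int a^2\,dD\ge\frac{(r/4)^2}{Mr\cdot C_1r}=\frac1{16MC_1}.$$

**(b) Suppose that $\nu(\text{far})\ge1/2$.** Write the normal of a far $h$ as
$$\cos(\varphi_h)\,w_0+\sin(\varphi_h)\,e_h,$$
where $\varphi_h\in[0,\pi]$ and $e_h$ is a unit vector orthogonal to $w_0$. If $\varphi_h=\pi$, use a fixed such vector. Since $d(h_0,h)\ge r_h-r\ge r_h/2$, consequence 1 gives $\varphi_h\ge\pi r_h/(2b)$.

Take far $f$ and $g$. Put $\varphi=\min(\varphi_f,\varphi_g)$ and $z=\|e_f-e_g\|/2\in[0,1]$. Consider the two unit vectors at angle $\varphi$ from $w_0$ in the directions $e_f$ and $e_g$. The angle between them is $2\arcsin(z\sin\varphi)$, which is at most $2z\varphi$ by convexity of $\arcsin$ on $[0,1]$. So the angle $\varphi_{fg}$ between the normals of $f$ and $g$ is at most $|\varphi_f-\varphi_g|+2z\varphi$. It follows that
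$$G\big(\Delta(h_0,f)\cap\Delta(h_0,g)\big)=\frac{\varphi_f+\varphi_g-\varphi_{fg}}{2\pi}\ge\frac{\varphi(1-z)}\pi\ge\frac{\varphi\,(1+\langle e_f,e_g\rangle)}{4\pi},$$
where the last step uses $1-z\ge(1-z^2)/2$.

Removing $\Delta_{h_0}$ from this intersection leaves a subset of $\Delta_f\cap\Delta_g$. Since $r\le\min(r_f,r_g)/M$, consequence 1 gives
$$\frac{\mathrm{ov}(f,g)}{\min(r_f,r_g)}\ge\frac{1+\langle e_f,e_g\rangle}{8b^2}-\frac1{16b^2}.$$
Draw $f,g$ independently from $\nu$ conditioned on being far. Then $\mathbb E\langle e_f,e_g\rangle=\|\mathbb Ee_f\|^2\ge0$, so the left side has mean at least $1/(16b^2)$. By symmetry,
$$\Omega(c,\nu)=\frac12\,\mathbb E_{f,g\sim\nu}\left[\mathrm{ov}(f,g)\left(\frac1{r_f}+\frac1{r_g}\right)\right]\ge\frac12\cdot\frac14\cdot\frac1{16b^2}.\qquad∎$$

**Corollary 1.** *In the setting of Theorem 4, for every prior and every $\epsilon\le1/2$,*
$$\frac{R(\epsilon)}{\gamma^2}\le\mathrm{QBC}(\epsilon)\le\frac C{\gamma^2}\left(R(c_0\epsilon)+\log\frac1\epsilon\right)\le C\,\mathrm{OPT}(c_0\epsilon)+\frac C{\gamma^2}\log\frac1\epsilon .$$
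*If $\eta>0$, then also $\mathrm{QBC}(\epsilon)\le C\log(1/\eta)\,\mathrm{OPT}(c_0\epsilon)$.*

*Proof.* The displayed bounds combine Theorems 1, 3 and 4 with (2).

For the last claim, if $\rho(\mu)\le\epsilon/2$ then $\mathrm{err}_0\le\epsilon$ and no labels are needed. Otherwise $B\ge1$ in Theorem 3, so $\mathrm{QBC}(\epsilon)\le3B$. Taking $c_0\le1/36$, we also have
$$\log\left(1+\frac{16\rho(\mu)}{\epsilon}\right)\le\log\frac{\rho(\mu)}{2c_0\epsilon}.$$
The two bounds of Theorem 1, applied at error $c_0\epsilon$, now control the two terms of $B$. ∎

By the usual covering bound for the sphere, every prior needs only $O(\gamma^{-2}p\log(1/\epsilon))$ labels. For isotropic $D$, every prior on $k$-sparse vectors needs only $O(\gamma^{-2}k\log(ep/(k\epsilon)))$. The uniform distribution on the sphere is also covered, because QBC behaves on it exactly as on the Gaussian.

### 4.5 General Classes

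Fix $\epsilon\in(0,1/2]$ and put $J=\lceil\log_2(1/\epsilon)\rceil$. We compare $K$ with three familiar parameters.

- The *star number* $\mathfrak s$ (Hanneke and Yang, 2015) is the largest $m$ for which there are distinct points $x_1,\dots,x_m$ and $h_0,\dots,h_m\in\mathcal H$ with $\Delta(h_0,h_i)\cap\{x_1,\dots,x_m\}=\{x_i\}$ for all $i\ge1$.
- The *doubling constant* $\lambda$ is the least number such that every ball in $(\mathcal H,d)$ is covered by $\lambda$ balls of half its radius.
- The *disagreement coefficient* $\theta$ (Hanneke, 2007) is the least number such that, for every ball in $\mathcal H$ of radius $z>\epsilon$, the points on which its members are not unanimous have probability at most $\theta z$.

**Theorem 5.** *For every $\mathcal H$ and $D$,*
$$K(0)\le4\mathfrak s+2,\qquad K(\epsilon)\le2\lambda^3J,\qquad K(\epsilon)\le(4+8\theta)J.$$

*Proof.* Fix $c$ and $\nu$.

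**(a)** Draw $m=2(\mathfrak s+1)$ hypotheses $h_i$ independently from $\nu$. Call $i$ *private* if some point of $\Delta_{h_i}$ lies in no other $\Delta_{h_j}$. Any $k$ private indices give a star of size $k-1$, with one of them serving as $h_0$. So at most $m/2$ indices are private.

Every other index satisfies $\sum_{j\ne i}\mathrm{ov}(h_i,h_j)\ge r_{h_i}$. Dividing by $r_{h_i}$, summing over $i$ and taking expectations gives $m(m-1)\Omega\ge m/2$. Thus $\Omega\ge1/(4\mathfrak s+2)$.

**(b)** Split $\{h:r_h>\epsilon\}$ into $J$ *shells* $\{h:z<r_h\le2z\}$, with $z=2^j\epsilon$ and $0\le j<J$. A shell lies in the ball of radius $4z$ around any of its members. It can therefore be partitioned into $\lambda^3$ parts of diameter at most $z$. If $f$ and $g$ lie in the same part, then
$$\mathrm{ov}(f,g)=\tfrac12\big(r_f+r_g-d(f,g)\big)\ge r_g/2.$$
Two independent draws lie in the same part with probability at least $1/(\lambda^3J)$.

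**(c)** Let $h_0$ belong to shell $j$, and let $\nu_j$ be the mass of that shell. Every set $\Delta_h$ from the shell lies in the union of $\Delta_{h_0}$ and the disagreement region of the ball of radius $4z$ around $h_0$. This union has probability at most $(2+4\theta)z$. By Cauchy–Schwarz, as in step (a) of Theorem 4, pairs from the shell contribute at least
$$\frac1{2z}\cdot\frac{(\nu_jz)^2}{(2+4\theta)z}=\frac{\nu_j^2}{4+8\theta}$$
to $\Omega$. Finally, $\sum_j\nu_j^2\ge1/J$. ∎

Conversely, a large overlap constant always makes QBC slow for some prior of small entropy.

**Theorem 6.** *Let $\eta=0$. For every $\mathcal H$ and $D$, there is a prior on at most $1/\epsilon$ hypotheses for which*
$$\mathrm{QBC}(\epsilon/2)\ge\frac{K(\epsilon)}{96J}-\frac12.$$

*Proof.* Write $K=K(\epsilon)$ and $m=\lfloor K/(4J)\rfloor\le1/\epsilon$. The claim is trivial if $m<12$, so assume $m\ge12$.

**(a) The prior.** Choose $c$ and $\nu$ with $\Omega(c,\nu)\le2/K$. Let $\Omega_j$ be the value of $\Omega$ when $\nu$ is conditioned on shell $j$. We have $\sum_j\nu_j^2\Omega_j\le2/K$ and $\sum_j\nu_j^2\ge1/J$. So some shell $\{z<r_h\le2z\}$ of positive mass has $\Omega_j\le2J/K$.

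Two independent draws from this shell have expected overlap at most $4zJ/K\le z/m$. Hence the shell contains $h_1,\dots,h_m$, possibly with repetitions, such that
$$\sum_{i\ne j}\mathrm{ov}(h_i,h_j)\le mz.$$
Let the prior choose an index uniformly. The posterior is then always uniform on the set $V$ of indices consistent with the labels.

**(b) The error stays large while $|V|\ge m/2$.** Since $d(h_i,h_j)=r_{h_i}+r_{h_j}-2\,\mathrm{ov}(h_i,h_j)$, we have
$$\Phi\ge2z\left(1-\frac1{|V|}\right)-\frac{2mz}{|V|^2}\ge2z-\frac{12z}m\ge z\ge\epsilon.$$

**(c) A query removes few indices while $|V|\ge m/2$.** Let $k(x)$ count the indices $i\in V$ with $x\in\Delta_{h_i}$. Let $Q$ be the probability measure proportional to $k\,dD$. The query density is proportional to $k(|V|-k)$, so the mean of $k$ at a query is
$$\frac{\mathbb E_Q[k(|V|-k)]}{\mathbb E_Q[|V|-k]}\le\mathbb E_Qk=1+\frac{\sum_{i\ne j\in V}\mathrm{ov}(h_i,h_j)}{\sum_{i\in V}r_{h_i}}\le3.$$
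The first inequality uses $\mathbb E_Qk^2\ge(\mathbb E_Qk)^2$. Averaged over the target, a label at $x$ removes $2k(|V|-k)/|V|\le2k$ indices. So a query removes at most $6$ indices in expectation.

Let $\tau$ be the first stream position at which $|V|<m/2$. By (c), $\Pr(\tau\le n)\le12\,\mathbb EN_n/m$. By (b), $\mathrm{err}_n\ge\epsilon\Pr(\tau>n)$. Thus $\mathrm{err}_n\le\epsilon/2$ forces $\mathbb EN_n\ge m/24$. ∎

**Corollary 2.** *Let $\eta=0$ and let $\mathcal H$ have VC dimension $1\le v<\infty$. For $\epsilon\le1/4$,*
$$\frac{c_0K(2\epsilon)}{\log(1/\epsilon)}-\frac12\ \le\ \sup_\mu\mathrm{QBC}(\epsilon)\ \le\ C\,v\,K(\epsilon/32)\log\frac1\epsilon .$$
*Hence QBC uses $\mathrm{polylog}(1/\epsilon)$ labels uniformly over all priors if and only if $K(\epsilon)\le\mathrm{polylog}(1/\epsilon)$.*

*Proof.* The lower bound is Theorem 6. For the upper bound, $\mathcal H$ has an $r$-cover of size at most $e(v+1)(2e/r)^v$ (Haussler, 1995), which bounds $R(r)$. Now apply Theorem 3, using $K(\epsilon/32)\le32/\epsilon$ inside the logarithm. ∎

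Table 1 collects the resulting bounds.

**Table 1.** Label complexity of noiseless QBC, valid for every prior. The coefficient $\theta$ is taken at scale $\epsilon/32$.

| Assumption | Overlap constant | Labels |
|---|---|---|
| Halfspaces, centered log-concave $D$ | $O(1)$ | $O(R(c_0\epsilon)+\log\frac1\epsilon)$ |
| Star number $\mathfrak s$ | $O(\mathfrak s)$ | $O(\mathfrak s\,v\log\frac1\epsilon)$ |
| Doubling constant $\lambda$ | $O(\lambda^3\log\frac1\epsilon)$ | $O(\lambda^3v\log^2\frac1\epsilon)$ |
| Disagreement coefficient $\theta$ | $O((1+\theta)\log\frac1\epsilon)$ | $O((1+\theta)\,v\log^2\frac1\epsilon)$ |

## 5 Conclusion

QBC does not need each query to be informative. Its queries act as weak comparisons between the majority vote and a distant challenger, and either outcome makes progress. For halfspaces under centered log-concave distributions, this makes QBC competitive with every learner on every prior. For VC classes without noise, the overlap constant decides whether it has polylogarithmic label complexity for all priors.

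Three limitations remain. We count labels and do not address the cost of sampling from the posterior. For priors without atoms, our guarantee is an average over the target and assumes a known noise rate. Under noise, our general bound is quadratic in the overlap constant, and we do not know whether a linear bound holds.
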